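# MULTIPLIER RULES FOR PARETO OPTIMALITY WITH NONCONVEX ORDERING CONES

Claude

*Autonomous unpublished manuscript*

A closed cone $\Theta\subset\mathbb R^m$ defines a generalized Pareto preference. For nonconvex $\Theta$ this preference is not almost transitive, and its minimizers need not be extremal under translations. We ask when they still have a nonzero multiplier in the limiting normal cone $N(0;\Theta)$. For $\{0\}\ne\Theta\ne\mathbb R^m$, this is so in all problems with smooth costs and convex constraints if and only if $\Theta$ is not the graph of a Lipschitz compact-valued mapping over a subspace. The same criterion governs nonsmooth problems in Asplund spaces once the coderivative kernel is replaced by its closed convex hull. It is met by every cone with contractible spherical section when $m\le4$, but for each $m\ge5$ it is violated by a cone homeomorphic to the orthant. For polyhedral or Lipschitz cones with contractible section, we recover a rule in all dimensions by convexifying the normals only away from the apex. For cones over compact connected smooth manifolds, we identify the topological obstruction exactly: the manifold fibers over a sphere.

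*Keywords:* Multiobjective optimization; Nonconvex ordering cones; Limiting normals; Lipschitzian multifunctions; Acyclic sets; Fibrations

*Mathematics Subject Classification:* Primary: 49J52, 49J53; Secondary: 90C29, 55R05

## 1 Introduction

Necessary conditions in multiobjective optimization are usually derived by separating the attainable outcomes from the preferred ones. Mordukhovich [12] does this for two notions of optimality. In *generalized order optimality*, small translates of the ordering set miss the attainable set by definition. For *closed preferences*, almost transitivity makes nearby level sets miss it. The two notions are compared in [12, Section 2] by means of the *generalized Pareto preference*

$$y_1\prec y_2\iff y_1-y_2\in\Theta\setminus\{0\}\tag{1.1}$$

of a closed cone $\Theta$. By a result of Eisenhart quoted there, (1.1) is almost transitive only for convex pointed cones. The preference is regarded in [12] as an instance of the first notion, but for nonconvex cones it need not be one. Thus neither theory decides whether a minimizer $\bar x$ of $f$ on $\Omega$ with respect to (1.1) satisfies the multiplier rule of [12, Theorem 4.2],

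$$N(0;\Theta)\cap\ker D^*f_\Omega(\bar x)\ne\{0\}.\tag{1.2}$$

*For which cones does the rule survive?* We study this question for $\Theta\subset\mathbb R^m$ and for the rule in the form

$$N(0;\Theta)\cap\operatorname{cl\,co}\big[\ker D^*f_\Omega(\bar x)\big]\ne\{0\}.\tag{1.3}$$

The normal cone to $\Theta$ is *not* convexified in (1.3). If $f$ is strictly differentiable and $\Omega$ is convex, then (1.2) and (1.3) are the same condition:

$$0\in\nabla f(\bar x)^*y^*+N(\bar x;\Omega)\quad\text{for some }y^*\in N(0;\Theta)\setminus\{0\}.\tag{1.4}$$

The closest results known to us require a direction along which the ordering set slides into itself. This is the role of local asymptotic closedness in Bao and Mordukhovich [2, 3] and of the scalarization direction in Bao and Tammer [4]. Cuong, Kruger and Thao [9] replace translations by arbitrary families of sets, but the level sets of (1.1) are again translates of one set. Our results need no such direction.

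A second line of work concerns sets that meet at a single point; see Sussmann [15] and the four-dimensional counterexample of Bressan [7]. For two convex cones, the classical exception to separation is a pair of complementary subspaces. Theorem 4.1 below identifies the exception when one of the cones is arbitrary.

Section 2 shows where translation arguments stop, and Section 3 collects the tools. Section 4 characterizes the cones for which (1.3) always holds. Section 5 turns the characterization into topological conditions. Section 6 constructs the counterexample for five or more objectives.

Throughout, $X$ is an Asplund space, $\Omega\subset X$ is closed around $\bar x\in\Omega$, and $f\colon X\to\mathbb R^m$ is continuous around $\bar x$ relative to $\Omega$. The cone $\Theta$ is closed with $\{0\}\neq\Theta\ne\mathbb R^m$, and $L:=\Theta\cap S^{m-1}$ is its *link*. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for a closed unit ball, and $C^\circ:=\{v\mid\langle v,y\rangle\le0\text{ for all }y\in C\}$.

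## 2 Generalized Pareto Optimality and Translations of Ordering Cones

**Definition 2.1 (generalized Pareto minimizers).** *The point $\bar x$ is a* LOCAL $\Theta$-MINIMIZER *of $f$ on $\Omega$ if it has a neighborhood $U$ such that*

$$x\in\Omega\cap U,\quad f(x)-f(\bar x)\in\Theta\quad\Longrightarrow\quad f(x)=f(\bar x).$$

*It is* STRICT *if the same premises imply $x=\bar x$.*

By contrast, $\bar x$ is *locally $(f,\Theta)$-optimal* [12, Definition 2.1] if there are $U$ and $y_k\to0$ with $f(x)-f(\bar x)\notin\Theta-y_k$ for all $x\in\Omega\cap U$ and all $k$. If $\Theta+a\subset\Theta\setminus\{0\}$ for some $a$, then every local $\Theta$-minimizer has this property, with $y_k=-a/k$. Without such a vector the rule may fail.

**Example 2.2 (two rays).** Let $\Theta=\{(s,|s|)\mid s\in\mathbb R\}$, $X=\Omega=\mathbb R$, and $f(x)=(0,x)$. The origin is a strict $\Theta$-minimizer. Every $y^*\in N(0;\Theta)$ satisfies $|y_1^*|\le|y_2^*|$, whereas (1.4) requires $y_2^*=0$. Hence there is no multiplier.

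**Proposition 2.3 (cones without translation directions).** *Suppose that $\Theta+a\subset\Theta$ only for $a=0$. Then there is a closed cone $\Omega\subset\mathbb R^m$ on which the origin is a strict $\Theta$-minimizer of the identity but is not locally $(\mathrm{id},\Theta)$-optimal. Moreover, $\operatorname{cl\,co}N(0;\Theta)=\mathbb R^m$.*

**Proof.** The cone $\Omega_\varepsilon:=\{y\mid\operatorname{dist}(y;\Theta)\ge\varepsilon|y|\}$ meets $\Theta$ only at the origin. Suppose that the origin is locally $(\mathrm{id},\Theta)$-optimal on $\Omega_\varepsilon$ for every $\varepsilon>0$. The corresponding $y_k$ are nonzero, and we may assume that $a_k:=-y_k/|y_k|\to a_\varepsilon$. For $\theta\in\Theta$ and large $k$, the point $|y_k|(\theta+a_k)$ lies in $(\Theta-y_k)\cap U$ and hence outside $\Omega_\varepsilon$. Therefore

$$\operatorname{dist}(\theta+a_\varepsilon;\Theta)\le\varepsilon|\theta+a_\varepsilon|.$$

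A cluster point $a$ of the unit vectors $a_\varepsilon$ as $\varepsilon\downarrow0$ satisfies $\Theta+a\subset\Theta$, a contradiction.

Next let $a$ belong to the Clarke tangent cone $N(0;\Theta)^\circ$, and let $\theta\in\Theta$. The sequential definition of this cone gives $a_k\to a$ with $(\theta+a_k)/k\in\Theta$. Thus $\Theta+a\subset\Theta$, and $a=0$. $\triangle$

An example in $\mathbb R^3$ is

$$\Theta_0=\operatorname{cone}\{e_1,e_2\}\cup\operatorname{cone}\{e_2,e_3\}\cup\operatorname{cone}\{e_3,e_1+e_3\},\tag{2.1}$$

a union of three convex sectors whose link is an arc. A translation direction would have to be parallel to all three coordinate planes. So for $\Theta_0$ translation arguments do not cover all minimizers, and the Clarke normal cone at the apex imposes no restriction. Theorem 5.2 will nevertheless give (1.3).

## 3 Variational and Topological Tools

We use the Fréchet normal cone $\widehat N$ and the limiting normal cone $N$ of [10]. With $\Xi:=\{(x,f(x))\mid x\in\Omega\}$, the kernel in (1.2) is

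$$\ker D^*f_\Omega(\bar x)=\big\{y^*\ \big|\ (0,-y^*)\in N\big((\bar x,f(\bar x));\Xi\big)\big\}.$$

For strictly differentiable $f$ it equals $\{y^*\mid-\nabla f(\bar x)^*y^*\in N(\bar x;\Omega)\}$ by [10, Theorem 1.62], which explains (1.4).

In $\mathbb R^m$ the Clarke normal and tangent cones are $N_C=\operatorname{cl\,co}N$ and $T_C=N^\circ$. If $\theta$ is a point of $\Theta$ nearest to $p$, then $p-\theta\in\widehat N(\theta;\Theta)$. Since normals to a cone are constant along rays and $L$ is compact,

$$N(0;\Theta)=\Theta^\circ\cup\bigcup_{y\in L}N(y;\Theta).\tag{3.1}$$

Besides Ekeland's principle, we need three standard results.

*Extremal principle* [10, Theorem 2.8]. Let closed sets $A,B\subset\mathbb R^m$ contain the origin, and let $A\cap(B+a_k)=\emptyset$ with $a_k\to0$. Then $N(0;A)\cap(-N(0;B))\ne\{0\}$.

*Fuzzy sum rule* [10, Theorem 2.33]. Let a Lipschitz function $\varphi$ attain a local minimum at $z$ on a closed subset $\Xi$ of an Asplund space. For each $\eta>0$ there are $z_1$ and $z_2\in\Xi$ within $\eta$ of $z$ such that $0\in\widehat\partial\varphi(z_1)+\widehat N(z_2;\Xi)+\eta\mathbb B$.

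*Mordukhovich criterion* [13, Theorem 9.40]. A closed-graph mapping $\Psi$ between Euclidean spaces is Lipschitz-like around a point of its graph if and only if the graph has no limiting normal $(u^*,0)$ with $u^*\neq0$ at that point.

**Definition 3.1 (Lipschitzian graphs).** *The cone $\Theta$ is a* LIPSCHITZIAN GRAPH *over a subspace $E\subset\mathbb R^m$ if the sets*

$$\Psi(u):=\{w\in E^\perp\mid u+w\in\Theta\},\qquad u\in E,$$

*are nonempty and compact, and there is $\ell$ with $\Psi(u)\subset\Psi(u')+\ell|u-u'|\mathbb B$ for all $u,u'\in E$.*

In this case $\Psi(0)=\{0\}$, since it is a compact cone. Also $1\le\dim E\le m-1$, since $\{0\}\ne\Theta\ne\mathbb R^m$.

**Lemma 3.2 (dual description of Lipschitzian graphs).** *The cone $\Theta$ is a Lipschitzian graph over $E$ if and only if*

$$\Theta\cap E^\perp=\{0\}\quad\text{and}\quad N(0;\Theta)\cap E=\{0\}.$$

**Proof.** The first condition says that $\Psi(0)=\{0\}$. By the Mordukhovich criterion, the second says that $\Psi$ is Lipschitz-like around $(0,0)$. Both are therefore necessary.

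Conversely, take $u,u'\in E$ and $w\in\Psi(u)$. Applying the Lipschitz-like property to $tu$, $tu'$, $tw$ with small $t>0$ and dividing by $t$, we get $w\in\Psi(u')+\ell|u-u'|\mathbb B$. The choices $u=0$ and $u'=0$ show that all values are nonempty and bounded. $\triangle$

Finally, we call $\Theta$ *acyclic* if $L$ has the integral Čech cohomology of a point. This holds whenever $L$ is contractible. If $\Theta$ is acyclic, then $L$ is connected and every continuous map from $L$ to the circle has a continuous real lift. By Alexander duality, $\mathbb R^m\setminus\Theta$ is connected as well; see [14].

## 4 Characterization of Ordering Cones Admitting Multipliers

The next theorem shows that (1.3) can fail in only one way.

**Theorem 4.1 (alternative for generalized Pareto minimizers).** *Let $\bar x$ be a local $\Theta$-minimizer of $f$ on $\Omega$, and put $\Lambda:=\operatorname{cl\,co}[\ker D^*f_\Omega(\bar x)]$. Then either (1.3) holds, or $\Lambda$ is a subspace and $\Theta$ is a Lipschitzian graph over $\Lambda$.*

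**Proof.** Suppose that $N(0;\Theta)\cap\Lambda=\{0\}$. We may take $\bar x=0$ and $f(\bar x)=0$. After intersecting $\Omega$ with a small closed ball, $\Xi$ is closed and

$$(x,y)\in\Xi,\quad y\in\Theta\quad\Longrightarrow\quad y=0.\tag{4.1}$$

Write $z=(x,y)$, with $\|z\|=\|x\|+|y|$, and introduce the closed cones

$$B:=\big\{\lim y_k/t_k\ \big|\ (x_k,y_k)\in\Xi,\ x_k\to0,\ t_k\downarrow0\big\},\qquad K:=-\Lambda^\circ.$$

We show that $K\subset B$ and $B\cap\Theta=\{0\}$, and then separate $K$ from $\Theta$.

**Step 1: a source of kernel elements.** Let $z_k'=(x_k',y_k')\in\Xi$ tend to zero. Suppose that $z_k'$ is a local minimizer on $\Xi$ of

$$|y-p_k|+\varepsilon_k\|z-z_k'\|,\qquad\text{where }p_k\ne y_k',\quad 0<\varepsilon_k\to0.$$

The first term is $C^1$ near $z_k'$, and its gradient at $z_k'$ is $(0,v_k)$ with $v_k:=(y_k'-p_k)/|y_k'-p_k|$. The fuzzy sum rule gives a Fréchet normal to $\Xi$ within $3\varepsilon_k$ of $(0,-v_k)$, at a point within $\varepsilon_k$ of $z_k'$. Hence every cluster point of $\{v_k\}$ lies in $\ker D^*f_\Omega(\bar x)\subset\Lambda$.

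**Step 2: $B\cap\Theta=\{0\}$.** Let $0\neq b\in B\cap\Theta$, with $z_k=(x_k,y_k)$ and $t_k$ as in the definition of $B$. There are positive $\varepsilon_k\to0$ such that

$$\operatorname{dist}(y_k;\Theta)\le|y_k-t_kb|\le\varepsilon_k^2t_k.$$

Ekeland's principle gives $z_k'\in\Xi$ with $\|z_k'-z_k\|\le\varepsilon_kt_k$ that minimizes $\operatorname{dist}(y;\Theta)+\varepsilon_k\|z-z_k'\|$ on $\Xi$. Since $y_k'/t_k\to b\neq0$, condition (4.1) yields $y_k'\notin\Theta$ for large $k$.

Let $p_k\in\Theta$ be nearest to $y_k'$. Then $|y-p_k|\ge\operatorname{dist}(y;\Theta)$ with equality at $y_k'$, so Step 1 applies. The unit vectors $v_k$ belong to the closed cone $N(0;\Theta)$. A cluster point therefore lies in $N(0;\Theta)\cap\Lambda$, a contradiction.

**Step 3: $K\subset B$.** Let $p\notin B$, and let $b\in B$ be nearest to $p$. Choose $z_k$ and $t_k$ generating $b$, and set

$$\Xi_k:=\{z\in\Xi\mid\|z-z_k\|\le t_k\},\qquad\mu_k:=\inf_{z\in\Xi_k}|y-t_kp|.$$

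For any choice of points in $\Xi_k$, the vectors $y/t_k$ are bounded and their cluster points lie in $B$. Thus $\liminf\mu_k/t_k\ge|b-p|$. Consequently $|y_k-t_kp|\le\mu_k+\varepsilon_k^2t_k$ for some positive $\varepsilon_k\to0$.

Ekeland's principle gives $z_k'$ within $\varepsilon_kt_k$ of $z_k$ that minimizes $|y-t_kp|+\varepsilon_k\|z-z_k'\|$ on $\Xi_k$. Once $\varepsilon_k<1$, it is a local minimizer on $\Xi$. Step 1 with $p_k=t_kp$ gives $b-p\in\Lambda$. Since $B$ is a cone, $\langle b-p,b\rangle=0$. Hence $\langle b-p,p\rangle=-|b-p|^2<0$, and $p\notin K$.

**Step 4: separation.** We now know that $K\cap\Theta=\{0\}$. Suppose that $a\in K$ and $-a\notin K$. Then $K+a/k\subset K\setminus\{0\}$ misses $\Theta$. Since $-N(0;K)=-K^\circ=\Lambda$, the extremal principle gives a nonzero element of $N(0;\Theta)\cap\Lambda$, which is impossible. So $K$ is a subspace and $\Lambda=K^\perp$. Lemma 3.2 completes the proof. $\triangle$

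It follows that linear problems suffice to test a cone. A homotopy argument extends the resulting criterion to strict minimizers of Lipschitzian costs. Below, $\partial_C$ denotes Clarke's generalized gradient or generalized Jacobian.

**Theorem 4.2 (characterization of ordering cones admitting multipliers).** *The following are equivalent:*

(a) *$\Theta$ is not a Lipschitzian graph over any subspace.*

(b) *Condition (1.3) holds at every local $\Theta$-minimizer of every problem satisfying the standing assumptions.*

(c) *For every locally Lipschitzian $f\colon\mathbb R^n\to\mathbb R^m$, every closed convex $\Omega$, and every strict local $\Theta$-minimizer $\bar x$, there is $y^*\in N(0;\Theta)\setminus\{0\}$ with*

$$0\in\partial_C\langle y^*,f\rangle(\bar x)+N(\bar x;\Omega).$$

(d) *For every injective linear $M\colon\mathbb R^n\to\mathbb R^m$ whose range meets $\Theta$ only at the origin, there is $y^*\in N(0;\Theta)\setminus\{0\}$ with $M^*y^*=0$.*

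**Proof.** Theorem 4.1 gives (a)$\Rightarrow$(b), and (d) is a special case of (c). If $\Theta$ is a Lipschitzian graph over $E$, then by Lemma 3.2 an injective $M$ with range $E^\perp$ violates (d). Thus (d)$\Rightarrow$(a).

To prove (b)$\Rightarrow$(c), take $\bar x=0$ and $f(0)=0$. Modifying $f$ away from the origin, assume that it is globally Lipschitzian. The set $\mathcal M:=\partial_Cf(0)$ is convex and compact, and $\partial_C\langle y^*,f\rangle(0)=\{M^*y^*\mid M\in\mathcal M\}$ by [8, Theorem 2.6.6].

Suppose that no multiplier exists. Fix $M_0\in\mathcal M$, and for $t\in[0,1]$ put

$$f_t:=(1-t)M_0+tf,\qquad S_t:=\{x\in\Omega\mid f_t(x)\in\Theta\}.$$

We claim that for some $\kappa$

$$\operatorname{dist}(x;S_t)\le\kappa\operatorname{dist}(f_t(x);\Theta)\tag{4.2}$$

for all $t\in[0,1]$ and all $x\in\Omega$ in a fixed neighborhood of the origin.

Otherwise there are $t_k$ and points $x_k\to0$ of $\Omega$ violating (4.2) with $\kappa=k$. Let $u_k$ minimize $\operatorname{dist}(f_{t_k}(x);\Theta)+|x-x_k|/k$ on $\Omega$. Then

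$$|u_k-x_k|\le k\operatorname{dist}(f_{t_k}(x_k);\Theta)<\operatorname{dist}(x_k;S_{t_k})\le|x_k|,$$

so $u_k\to0$ and $u_k\notin S_{t_k}$. Let $\theta_k\in\Theta$ be nearest to $f_{t_k}(u_k)$, and let $v_k\in N(0;\Theta)$ be the unit vector along $f_{t_k}(u_k)-\theta_k$. The point $u_k$ also minimizes $|f_{t_k}(x)-\theta_k|+|x-x_k|/k$ on $\Omega$. Hence

$$0\in\big((1-t_k)M_0+t_kM_k\big)^*v_k+N(u_k;\Omega)+k^{-1}\mathbb B$$

for some $M_k\in\partial_Cf(u_k)$. The mappings $\partial_Cf$ and $N(\cdot;\Omega)$ have closed graphs, and $\mathcal M$ is convex. Passing to the limit along a subsequence therefore produces a multiplier. This contradiction proves (4.2).

The linear problem with cost $M_0$ has no multiplier either. By (b), the origin is not a local $\Theta$-minimizer for it, so the origin is not isolated in $S_0$. Let $\ell$ be a Lipschitz constant of $f-M_0$. If $x\in S_t$ is small and $\kappa\ell|s-t|\le1/2$, then (4.2) gives $\operatorname{dist}(x;S_s)\le|x|/2$. So nonisolation passes from $S_t$ to $S_s$, and in finitely many steps to $S_1$. This contradicts strict minimality. $\triangle$

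We say that $\Theta$ *admits multipliers* when these conditions hold. By (b) and (d), this is equivalent to the validity of (1.4) at all local $\Theta$-minimizers of problems with strictly differentiable costs and convex constraints.

## 5 Multiplier Rules under Topological Conditions

In this section, $P$ is the orthogonal projection onto the subspace $E$ under consideration.

**Lemma 5.1 (dimension restrictions).** *If an acyclic cone is a Lipschitzian graph over $E$, then $3\le\dim E\le m-2$.*

**Proof.** The projection $P$ maps the connected set $\Theta\setminus\{0\}$ onto $E\setminus\{0\}$. Thus $\dim E\neq1$.

Suppose that $\dim E=2$. The map $y\mapsto Py/|Py|$ has a continuous real lift $\alpha$ on $L$. Extend $\alpha$ to $\Theta\setminus\{0\}$ so that it is constant on rays. It attains its maximum at some point $u+w$ with $w\in\Psi(u)$. Rotate $u$ through a small angle $s>0$ to $u_s$, and choose $w_s\in\Psi(u_s)$ with $w_s\to w$ as $s\downarrow0$. By continuity, $\alpha(u_s+w_s)=\alpha(u+w)+s$ for small $s$, a contradiction.

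Suppose that $\dim E=m-1$, and identify $E^\perp$ with $\mathbb R$. The function $u\mapsto\max\Psi(u)$ is continuous, and its graph lies in $\Theta$. This graph separates the points $(0,1)$ and $(0,-1)$, neither of which belongs to $\Theta$. Hence $\mathbb R^m\setminus\Theta$ is disconnected, a contradiction. $\triangle$

**Theorem 5.2 (multiplier rule for at most four objectives).** *If $m\le4$, then every acyclic closed cone in $\mathbb R^m$ admits multipliers. For arbitrary $m$ and acyclic $\Theta$, rule (1.4) holds at a local $\Theta$-minimizer whenever $\Omega=X$, $f$ is strictly differentiable at $\bar x$, and the rank of $\nabla f(\bar x)$ is at most $1$ or at least $m-2$.*

**Proof.** Combine Theorem 4.1 with Lemma 5.1. In the second assertion, $\Lambda=\ker\nabla f(\bar x)^*$ has dimension $m-\operatorname{rank}\nabla f(\bar x)$. $\triangle$

To treat all dimensions we impose some local structure. Recall that $\Theta$ is *epi-Lipschitzian* at $y$ if $\operatorname{int}T_C(y;\Theta)\ne\emptyset$. We call $\Theta$ *locally conic* at $y$ if it coincides near $y$ with $y+C$ for a closed cone $C$. A finite union of convex polyhedral cones is locally conic at each of its points.

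**Theorem 5.3 (multiplier rule in arbitrary dimension).** *Let $\Theta$ be acyclic, and let it be epi-Lipschitzian or locally conic at each of its nonzero points. Then every local $\Theta$-minimizer admits a vector*

$$0\ne y^*\in\Big[\Theta^\circ\cup\bigcup_{y\in L}N_C(y;\Theta)\Big]\cap\operatorname{cl\,co}\big[\ker D^*f_\Omega(\bar x)\big].\tag{5.1}$$

*If in addition $N(y;\Theta)$ is convex for all $y\in L$, then $\Theta$ admits multipliers.*

**Proof.** Suppose that (5.1) fails. By (3.1), Theorem 4.1 and Lemma 5.1, the cone $\Theta$ is a Lipschitzian graph over a subspace $E$ of dimension $d\ge3$, and

$$N_C(y;\Theta)\cap E=\{0\}\quad\text{for all }y\in\Theta\setminus\{0\}.\tag{5.2}$$

We first lift the directions of $E$. Fix $y\in\Theta\setminus\{0\}$. By (5.2), the convex cone $P(T_C(y;\Theta))$ has trivial polar in $E$, so it equals $E$. We claim that each $e\in E$ can be written as $Pv$ with

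$$v\in T_C(y';\Theta)\quad\text{for all }y'\in\Theta\text{ near }y.$$

In the locally conic case, $N(y';\Theta)\subset N(y;\Theta)$ for $y'$ near $y$, so any $v\in T_C(y;\Theta)$ with $Pv=e$ will do. In the epi-Lipschitzian case, $P$ maps $\operatorname{int}T_C(y;\Theta)$ onto $E$, and we choose $v$ in this interior. Then $\langle y^*,v\rangle<0$ for all unit vectors $y^*\in N(y;\Theta)$. This inequality persists at nearby points because $N(\cdot;\Theta)$ has closed graph. The claim follows.

Let $e_1,\dots,e_d$ be a basis of $E$. Since the cones $T_C$ are convex, a partition of unity gives smooth vector fields $V_i^\pm$ on $\mathbb R^m\setminus\{0\}$ such that

$$PV_i^\pm=\pm e_i,\qquad V_i^\pm(y)\in T_C(y;\Theta)\quad\text{for }y\in\Theta\setminus\{0\}.$$

For $e=\sum\lambda_ie_i$ put

$$V_e:=\sum_i\big(\max\{\lambda_i,0\}V_i^++\max\{-\lambda_i,0\}V_i^-\big).$$

Let $C\subset E\setminus\{0\}$ be a closed ball, and let $\Theta_C:=\Theta\cap P^{-1}(C)$, a compact set. For $y\in\Theta_C$ and $u\in C$, follow the field $V_{u-Py}$ from $y$. By Nagumo's invariance theorem [1, Chapter 4] and uniqueness of solutions, the forward trajectory stays in $\Theta$. Its projection runs along the segment from $Py$ to $u$, so it exists up to time one.

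The endpoint $\tau(y,u)$ depends continuously on $(y,u)$ and satisfies $P\tau(y,u)=u$ and $\tau(y,Py)=y$. For every $c\in C$, the homotopy

$$(y,s)\mapsto\tau\big(y,(1-s)Py+sc\big)$$

is thus a deformation retraction of $\Theta_C$ onto the fiber over $c$.

We finish with the top-degree argument familiar from Borel and Serre [5]; see [6, Chapter IV] for the sheaf theory. The map $P\colon\Theta\setminus\{0\}\to E\setminus\{0\}$ is proper, so the stalks of its Leray sheaves are the Čech cohomology groups of its fibers. The retractions show that these sheaves are locally constant. They are constant on the unit sphere $S^{d-1}$ of $E$, which is simply connected. The part of $\Theta$ over this sphere is radially homeomorphic to $L$. For a fiber $F$, we obtain the Leray spectral sequence

$$E_2^{p,q}=H^p\big(S^{d-1};\check H^q(F)\big)\Longrightarrow\check H^{p+q}(L).$$

Since $F$ is a nonempty compact subset of a Euclidean space, there is a largest $j\ge0$ with $\check H^j(F)\ne0$. No nonzero differential enters or leaves the position $(d-1,j)$. Hence $\check H^{d-1+j}(L)\ne0$, contrary to acyclicity. This proves (5.1), and the last assertion follows from (3.1). $\triangle$

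For a finite union of polyhedral cones, the set in the first bracket of (5.1) lies in the union of $\Theta^\circ$ and finitely many hyperplanes. It thus remains restrictive in the situation of Proposition 2.3, where $N_C(0;\Theta)$ is the whole space.

For smooth links, acyclicity can be replaced by an exact topological condition.

**Theorem 5.4 (classification of smooth links).** *Let $M$ be a compact connected smooth manifold, possibly with boundary. The following are equivalent:*

(a) *For every $m$, every cone $\Theta\ne\mathbb R^m$ whose link is a smoothly embedded copy of $M$ admits multipliers.*

(b) *$M$ is not the total space of a smooth fiber bundle over a sphere $S^n$ with $n\ge1$.*

**Proof.** Let $L$ be a smooth submanifold. At an interior point $y$ of the manifold $\Theta\setminus\{0\}$, the cone $N(y;\Theta)$ is the normal space. At a boundary point, $N(y;\Theta)\cup(-N(y;\Theta))$ is the normal space to the boundary. Since $E=-E$, the condition

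$$N(y;\Theta)\cap E=\{0\}\quad\text{for all }y\in L\tag{5.3}$$

means that $P$ is a submersion on $\Theta\setminus\{0\}$ and on its boundary. If $\Theta\cap E^\perp=\{0\}$, this is equivalent to $y\mapsto Py/|Py|$ being a submersion on $L$ and on $\partial L$.

If (a) fails, some such cone is a Lipschitzian graph over $E$. Then (5.3) holds, and $\dim E\ge2$ by connectedness. Ehresmann's fibration theorem for compact manifolds with boundary shows that (b) fails.

Conversely, let $\pi\colon M\to S^n$ be a bundle, and let $\iota\colon M\to\mathbb R^r$ be a smooth embedding. Put

$$\Theta:=\{s(\pi(p),\iota(p))\mid s\ge0,\ p\in M\},\qquad E:=\mathbb R^{n+1}\times\{0\}.$$

The link is a smoothly embedded copy of $M$, we have $\Theta\cap E^\perp=\{0\}$, and (5.3) holds. Also $\Theta^\circ\cap E=\{0\}$ because $P\Theta=E$. By (3.1) and Lemma 3.2, $\Theta$ is a Lipschitzian graph, so (a) fails. $\triangle$

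Condition (b) holds whenever the Euler characteristic of $M$ is odd. It also holds for closed orientable surfaces of genus at least two. Thus a smooth cone over such a surface always admits multipliers, while a smooth cone over a torus need not.

## 6 Failure of the Multiplier Rule with Five or More Objectives

We now show that every dimension allowed by Lemma 5.1 occurs. The fibers in our construction are discs with a moving hole, which leaves the disc in a direction that winds once. The model is the classical continuous multifunction without a continuous selection, whose values are circles with a moving gap [1, Chapter 1]. Here the graph over the unit sphere must be a ball and the dependence must be Lipschitzian. For the latter we give the hole a corner pointing in the direction of exit.

**Theorem 6.1 (topological orthants without multipliers).** *Let $m\ge5$ and $3\le d\le m-2$. There is a closed semialgebraic cone $\Theta\subset\mathbb R^m$ such that:*

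(i) *$\Theta$ is a Lipschitzian graph over a subspace $E$ of dimension $d$;*

(ii) *its link is homeomorphic to a closed $(m-1)$-ball, so $\Theta$ is homeomorphic to $\mathbb R^m_+$;*

(iii) *$\Theta\setminus\{0\}$ lies in an open half-space, and $\Theta$ is epi-Lipschitzian at each nonzero point.*

*In particular, the inclusion $f\colon E^\perp\to\mathbb R^m$ defines an unconstrained linear problem in which the origin is a strict $\Theta$-minimizer and (1.4) fails.*

**Proof.** Use the coordinates

$$u=(z,\xi,t)\in E:=\mathbb C\times\mathbb R^{d-3}\times\mathbb R,\qquad(w,w')\in E^\perp:=\mathbb C\times\mathbb R^{m-d-2}.$$

Let $D$ and $D'$ be the closed unit balls of the two factors of $E^\perp$. Put

$$Z:=\{(z,\xi)\mid|z|\le2,\ |\xi|\le1\},$$

and let $\Sigma$ be the boundary of the symmetric convex body $(Z\times\{0\})+\mathbb B$ in $E$. It is a $C^1$ hypersurface containing the flat face $Z\times\{1\}$. For $u\in\Sigma$ and $w\in D$ define

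$$\varphi(u,w):=|z-w|+|\operatorname{Im}(z\bar w)|+|\xi|+1-t,\qquad\Phi(u):=\{w\in D\mid\varphi(u,w)\ge\tfrac14\}.$$

Our cone is

$$\Theta:=\big\{s(u,w+2,w')\ \big|\ s\ge0,\ u\in\Sigma,\ w\in\Phi(u),\ w'\in D'\big\}.\tag{6.1}$$

It is generated by a compact semialgebraic set that avoids the origin, so it is closed and semialgebraic.

**Proof of (i).** We claim that whenever $\varphi(u,w)<1/4$, the point $w$ can be moved within $D$ at unit speed so that $\varphi(u,\cdot)$ initially increases at a rate greater than $1/3$. Note that $|z-w|<1/4$ at such a point.

If $|z|\le1/2$, then $|w|<3/4$. Move $w$ directly away from $z$, or in any direction if $w=z$. The first term of $\varphi$ grows at rate $1$, and the second is $|z|$-Lipschitzian in $w$. The total rate is at least $1/2$.

If $|z|>1/2$, then $w\neq0$. The angle $\alpha$ between $z$ and $w$ satisfies $0\le\alpha<\pi/2$ and $|z|\sin\alpha<1/4$. Rotate $w$ about the origin so as to increase $\alpha$. The first term does not decrease. The second term equals $|z||w|\sin\alpha$ and grows at the rate

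$$|z|\cos\alpha>\sqrt{\tfrac14-\tfrac1{16}}>\tfrac13.$$

This proves the claim.

Given $u\in\Sigma$ and $w_0\in D$, minimize $\max\{\frac14-\varphi(u,w),0\}+\frac13|w-w_0|$ over $w\in D$. By the claim, a minimizer belongs to $\Phi(u)$. Thus $\Phi(u)\ne\emptyset$ and

$$\operatorname{dist}(w_0;\Phi(u))\le3\max\{\tfrac14-\varphi(u,w_0),0\}.$$

Since $\varphi$ is Lipschitzian in $u$ uniformly in $w$, the mapping $\Phi$ is Lipschitzian on $\Sigma$ in the Hausdorff metric.

The fibers of (6.1) are $\Psi(su)=s[(\Phi(u)+2)\times D']$. Let $\nu$ be the norm on $E$ with unit sphere $\Sigma$. For $0\le s_1\le s_2$ and $u_1,u_2\in\Sigma$,

$$s_2-s_1\le\nu(s_1u_1-s_2u_2),\qquad s_1\nu(u_1-u_2)\le2\nu(s_1u_1-s_2u_2).$$

As $\Phi$ is bounded and Lipschitzian, these inequalities show that $\Psi$ is Lipschitzian on $E$.

**Proof of (ii).** The link is radially homeomorphic to $G\times D'$, where

$$G:=\{(u,w)\in\Sigma\times D\mid\varphi(u,w)\ge\tfrac14\}.$$

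If $\varphi(u,w)\le1/4$, then $|z|\le5/4$, $|\xi|\le1/4$ and $t\ge3/4$. Hence $u$ lies in the relative interior of the face $Z\times\{1\}$, which we identify with $Z$. Since $\operatorname{Im}(z\bar w)=\operatorname{Im}((z-w)\bar w)$, the set $H_w:=\{u\in\Sigma\mid\varphi(u,w)<1/4\}$ is the open ball with center $(w,0)$ and radius $1/4$ for the norm

$$\|(\zeta,\xi)\|_w:=|\zeta|+|\operatorname{Im}(\zeta\bar w)|+|\xi|.$$

For each $q\in\operatorname{bd}Z$, the segment from $(w,0)$ to $q$ crosses $\operatorname{bd}H_w$ exactly once. Map it onto the segment from the origin to $q$, affinely on each of the two pieces, sending the crossing point to $\operatorname{bd}H_0$. Extending by the identity outside $Z$, we obtain a homeomorphism $h_w$ of $\Sigma$ that carries $H_w$ onto $H_0$ and is jointly continuous in $(u,w)$.

Thus $(u,w)\mapsto(h_w(u),w)$ is a homeomorphism of $G$ onto $(\Sigma\setminus H_0)\times D$. Under radial projection, $H_0$ becomes an open convex region whose closure lies in an open hemisphere. Its complement $\Sigma\setminus H_0$ is therefore a closed $(d-1)$-ball. So the link is a product of three closed balls whose dimensions add up to $m-1$.

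**Proof of (iii).** In (6.1) we have $\operatorname{Re}\big(s(w+2)\big)\ge s$, which gives the half-space.

The variables $(s,u,w,w')$ provide $C^1$ coordinates on $(E\setminus\{0\})\times E^\perp$. In them $\Theta$ is described by the Lipschitzian inequalities $|w|\le1$, $|w'|\le1$ and $\varphi\ge1/4$. Near a point where $\varphi=1/4$, put $\zeta=z-w$ and consider the flow

$$(\zeta,\xi,w,w')\mapsto(e^{2\rho}\zeta,\ e^{2\rho}\xi,\ e^{-\rho}w,\ e^{-\rho}w'),\qquad\rho\ge0.$$

It multiplies $\varphi$ by at least $e^\rho$. Near the other points, use the flow that only contracts $(w,w')$. In both cases every active inequality improves at a locally uniform positive rate. The generating vector therefore lies in the interior of the Clarke tangent cone, and $\Theta$ is epi-Lipschitzian at the point.

The final assertion of the theorem follows from (i) and Lemma 3.2. $\triangle$

Theorem 6.1 shows that both the dimension bound and the rank bounds of Theorem 5.2 are sharp. For $m=5$, the rule already fails in a linear problem with two variables. The cones (6.1) satisfy the first hypotheses of Theorem 5.3, so the Clarke normal cones in (5.1) cannot be replaced by limiting ones for any $m\ge5$.

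Replacing $D'$ in (6.1) by an arbitrary nonempty compact subset of a Euclidean space gives a Lipschitzian graph whose link is homotopy equivalent to that set. Hence no condition on the homotopy type of the link alone ensures multipliers in all dimensions.

We do not address whether the convex hull in (1.3) can be removed for general nonsmooth problems, as it can for the optimality notions of [11, 12]. Nor do we decide whether strictness can be dropped in Theorem 4.2(c).
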